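# On the worst-case limits of conjugate gradient algorithms for non-convex functions

Claude

*Autonomous unpublished manuscript*

Pytlak (1994) embedded the Wolfe–Lemaréchal algorithm in a family with a free parameter $\beta_k>0$. We determine what the best choice of this parameter can guarantee when the gradient is $L$-Lipschitz and the initial gap is at most $\Delta$. Under his weak step-size rule there is no guarantee: on one coercive polynomial in two variables, every choice admits steps along which the gradients stay away from zero.

For more accurate steps we consider all deterministic, dimension-independent algorithms which store a fixed number of vectors, work through scalar products, and reduce to linear conjugate gradients on quadratics. With exact line searches, and directions which do not use function values, the best worst-case bound on the smallest squared gradient norm after $N$ steps is exactly $2L\Delta/(1+H_N)$, where $H_N$ is the harmonic number. The Wolfe–Lemaréchal algorithm attains it. With strong Wolfe steps and a decrease parameter of at most $1/2$, the best bound has order $L\Delta/\sqrt N$, and another member of the family attains it.

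## 1. Introduction

We study line search algorithms $x_{k+1}=x_k+\alpha_kd_k$ for the problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$

We write $g_k=\nabla f(x_k)$. Our worst-case bounds refer to differentiable functions, not necessarily convex, such that

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\quad\forall x,y,\qquad f(x_0)-\inf f\le\Delta.\tag{1.2}$$

Progress after $N$ steps is measured by $\Gamma_N=\min_{0\le k\le N}\|g_k\|^2$.

Starting from the methods of Wolfe (1975) and Lemaréchal (1975), Pytlak (1994) introduced the family

$$d_0=-g_0,\qquad d_k=-Nr\{g_k,-\beta_kd_{k-1}\},\quad\beta_k>0,\tag{1.3}$$

where $Nr\{a,b\}$ is the point of least norm in the segment $[a,b]$. These directions satisfy

$$\langle g_k,d_k\rangle\le-\|d_k\|^2,\qquad\beta_k\langle d_{k-1},d_k\rangle\ge\|d_k\|^2.\tag{1.4}$$

Given $0<\mu<\eta<1$, he accepts a step if

$$f(x_{k+1})-f(x_k)\le-\mu\alpha_k\|d_k\|^2,\tag{1.5}$$

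$$\langle g_{k+1},d_k\rangle\ge-\eta\|d_k\|^2.\tag{1.6}$$

We call this the *weak rule*. The *strong rule*, which he also considers, replaces (1.6) by

$$|\langle g_{k+1},d_k\rangle|\le\eta\|d_k\|^2.\tag{1.7}$$

We call a step *exact* if $x_{k+1}$ is either the first stationary point or a global minimizer of the restriction of $f$ to the search ray.

Pytlak showed that with exact steps the Wolfe–Lemaréchal choice $\beta_k=1$ gives the Fletcher–Reeves iterates. For the choice of Polak–Ribière type, $\beta_k=\|g_k\|^2/|\langle g_k-g_{k-1},g_k\rangle|$, his Theorem 3 gives $g_k\to0$ under (1.2) and the weak rule, provided that the $\alpha_k$ are bounded.

Could a better formula for $\beta_k$ remove the bound on $\alpha_k$? How fast can a member of the family be if it is to remain a conjugate gradient algorithm? We obtain the following answers.

* Under the weak rule no choice of $\beta_k>0$ ensures convergence, even a choice made with full knowledge of $f$ (Theorem 1).
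* With exact steps, the best bound on $\Gamma_N$ for a conjugate gradient algorithm whose directions do not use function values is $2L\Delta/(1+H_N)$. The choice $\beta_k=1$ is optimal, including the constant (Theorem 2).
* Under the strong rule with $\mu\le1/2$, the best bound for a conjugate gradient algorithm has order $L\Delta/\sqrt N$, whether or not function values are used (Theorem 3). No such algorithm ensures $g_k\to0$ under (1.2) and this rule alone (Theorem 4).

The term 'conjugate gradient algorithm' is defined in Section 3. It allows any fixed number of stored vectors and is not confined to (1.3).

In all three settings steepest descent finds a gradient of norm at most $\varepsilon$ in $O(T)$ steps, where $T=L\Delta/\varepsilon^2$. This is optimal among first-order methods in high dimension (Carmon *et al.* (2020)). Our results show that agreement with linear conjugate gradients on quadratics raises $T$ to order $T^2$ under the strong rule, and to order $e^{2T}$ in the setting of Theorem 2.

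The closest earlier work on (1.3) is Dai and Yuan (1999). They proved convergence of the Fletcher–Reeves and Polak–Ribière versions with strong Wolfe steps or bounded Wolfe steps, and showed by an example that these two versions can fail with unbounded Wolfe steps. Cyclic counterexamples for the Polak–Ribière method go back to Powell (1984). Diao (2026) gives a non-convergent example for all methods which enforce $\langle d_{k+1},g_{k+1}-g_k\rangle=0$ after exact steps, a class which excludes Fletcher–Reeves. These results leave open the possibility of a better formula.

Das Gupta *et al.* (2023) study the worst case of two classical formulae on strongly convex functions. Chan–Renous-Legoubin and Royer (2022) obtain non-convex complexity bounds by means of restart tests, which may also fire on quadratics. We know of no earlier lower bound beyond order $T$ which holds for all conjugate gradient formulae.

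Section 2 treats the weak rule. Section 3 defines the general class and prepares the examples. Exact steps are treated in Section 4 and the strong rule in Section 5.

Throughout, the norm is Euclidean, $t_+=\max\{t,0\}$ and $H_N=\sum_{j=1}^N1/j$. If (1.3) gives $d_k=0$ while $g_k\ne0$, we put $d_k=-g_k$. This never occurs in our examples.

## 2. The family under the weak rule

On $\mathbb R^2$, with coordinates $(a,b)$, let

$$q(a,b)=a^4+b^4+9a^2b^2-4ab(a^2-b^2)-7(a^2+b^2),\qquad h(t)=(t-2)^3(t-42)^2.$$

The quartic part of $q$ equals $(a^2-b^2-2ab)^2+7a^2b^2$. Hence both $q$ and $q+h(a^2+b^2)$ are coercive.

THEOREM 1 Let $0<\mu<\eta<1$ and $f=q+h(a^2+b^2)$. If $\mu<1/7$, one may take $f=q$ instead. There is a non-empty open set of starting points with the following property. However the numbers $\beta_k>0$ in (1.3) are chosen, there are steps satisfying the weak rule for which $\|g_k\|>15$ for all $k$. Here $\beta_{k+1}$ is chosen after $\alpha_k$ and may depend on $f$ and on the whole past.

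*Proof.* Let $J(a,b)=(-b,a)$. Then $f\circ J=f$. We have $h'(t)=5(t-2)^2(t-26)(t-42)$, so $h'(26)=0$ and $h''(26)<0$. For either choice of $f$, direct calculation gives

$$\nabla f(1,-1)=(16,0),\qquad f_{ab}(1,-1)=-36,\qquad f_{bb}(1,-1)=-8,\tag{2.1}$$

$$\nabla f(-5,-1)=(-224,0),\qquad f_{ab}(-5,-1)<0,\qquad f(-5,-1)-f(1,-1)>6\cdot224\,\mu.\tag{2.2}$$

For the last inequality, note that $q(-5,-1)-q(1,-1)=192=6\cdot224/7$ and $h(26)>6\cdot224$.

*An invariant set of lines.* For an angle $\theta$ put $v=(\cos\theta,\sin\theta)$. We denote by $(\theta,s)$ the directed line $t\mapsto tv-sJv$. The function

$$\omega(t,\theta,s)=\langle\nabla f(tv-sJv),Jv\rangle$$

has period $\pi/2$ in $\theta$. At $(1,0,1)$ we have $\omega=0$, $\omega_t=-36$ and $\omega_s=8$. The equation $\omega=0$ therefore has a smooth local solution $t=\psi(\theta,s)$, with $\psi(0,1)=1$ and $\psi_s(0,1)=2/9$. A second use of the implicit function theorem gives a smooth $s^*(\theta)$ with $s^*(0)=1$ and $\psi(\theta,s^*(\theta))=s^*(\theta)$. We extend $\psi$ and $s^*$ periodically in $\theta$.

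Call $z(\theta,s)=\psi v-sJv$ the *target* of the line. For a small $e>0$ let

$$\mathcal U=\{(\theta,s):\ \operatorname{dist}(\theta,\tfrac\pi2\mathbb Z)<e,\ \ 0<s-s^*(\theta)<e\}.$$

We choose $e$ so that on $\mathcal U$ we have $s>0$, $\psi>0$ and $0<\psi_s<1$, and so that at the target $\omega_t<0$ and $\langle\nabla f,v\rangle>15$. Then

$$s^*(\theta)<\psi(\theta,s)<s,\qquad\frac{\partial}{\partial s}f(z(\theta,s))=\langle\nabla f(z),v\rangle\psi_s>0.\tag{2.3}$$

The line through $z$ with direction $Jv$ is $(\theta+\pi/2,\psi)$. By (2.3) and the symmetry of $f$, it belongs to $\mathcal U$, and its target $z'$ satisfies $f(z')<f(z)$. Moreover $z'$ lies ahead of $z$, because $z$ has the parameter $t=-s<0$ on the new line.

*The induction.* We maintain the following property.

$(P_k)$ The line through $x_k$ with direction $d_k\ne0$ belongs to $\mathcal U$, its target $z$ lies strictly ahead of $x_k$, and $f(x_k)-f(z)>\mu\|z-x_k\|\,\|d_k\|$.

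By (2.2), for $s$ slightly greater than $1$ there is a point $(a,-s)$ near $(-5,-1)$ at which $f_b=0$. Its steepest descent line is $(0,s)$, and (2.2) shows that $(P_0)$ holds there. Since $(P_0)$ is an open condition on $x_0$, we obtain an open set of starting points, on which we may also assume $\|g_0\|>15$.

Assume $(P_k)$, let $v=d_k/\|d_k\|$, and take $x_{k+1}=z+\tau v$ with $\tau>0$ small. Then (1.5) holds by continuity. Since $\omega_t<0$,

$$g_{k+1}=cv-\gamma Jv,\qquad c>15,\quad\gamma>0,$$

and $\gamma\to0$ as $\tau\to0$. In particular (1.6) holds and $\|g_{k+1}\|>15$.

The vectors $g_{k+1}$ and $d_k$ are linearly independent, so $d_{k+1}\ne0$ for every $\beta_{k+1}>0$. Write $d_{k+1}/\|d_{k+1}\|=pv+rJv$. From (1.4),

$$p>0,\qquad cp+\|d_{k+1}\|\le\gamma r\le\gamma.$$

As $\tau\to0$ it follows that $\|d_{k+1}\|\to0$ and $d_{k+1}/\|d_{k+1}\|\to Jv$, uniformly in $\beta_{k+1}$. The new search line thus tends to $(\theta+\pi/2,\psi)$, which lies in the open set $\mathcal U$, and its target tends to $z'$. As $f(z')<f(z)$, a sufficiently small $\tau$ gives $(P_{k+1})$ for all $\beta_{k+1}>0$ at once. □

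REMARK The iterates stay in a compact level set. We may therefore alter $f$ outside a large ball so that (1.2) holds. Thus the bound on $\alpha_k$ in Pytlak's Theorem 3 cannot be dropped by changing the formula for $\beta_k$.

## 3. General conjugate gradient algorithms

An *algorithm with storage $m$* is a deterministic procedure which carries $m$ vectors, initially zero, from one iteration to the next. Iteration $k$ has the following form.

1. Record $\alpha_{k-1}$ (if $k\ge1$) and all scalar products among $g_k$ and the stored vectors.
2. Replace the stored vectors by $m$ linear combinations of themselves and $g_k$. The first of the new vectors is $d_k$.

The coefficients in Step 2 may be arbitrary functions of all the numbers recorded so far, but these functions do not depend on the dimension $n$. If $f(x_k)$ is also recorded, we say that the algorithm *uses function values*. The step $\alpha_k$ is supplied by a separate line search.

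We call the algorithm a *conjugate gradient algorithm* if, on every strictly convex quadratic and with exact steps, $d_k$ is a positive multiple of the linear conjugate gradient direction whenever $g_k\neq0$.

The Wolfe–Lemaréchal algorithm needs storage one. Storage two suffices for Pytlak's other formulae, for the Polak–Ribière, Hestenes–Stiefel and Dai–Yuan formulae and their usual hybrids, and for the orthogonality restart test of Powell (1977). Limited-memory BFGS with a scalar initial matrix is covered with a larger $m$.

The first lemma shows that gradient norms and step lengths can be prescribed freely in dimension $m+1$. For quadratics of unrestricted dimension this freedom goes back to Hestenes and Stiefel (1952). Choosing each new gradient in response to the algorithm is the resisting oracle idea of Nemirovsky and Yudin (1983).

LEMMA 1 Consider a conjugate gradient algorithm with storage $m$ and positive sequences $\{\varepsilon_k\}$, $\{\ell_k\}$. Put

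$$\delta_k=\Big(\sum_{j\le k}\varepsilon_j^{-2}\Big)^{-1/2},\qquad\varphi_k=-\tfrac12\sum_{j<k}\ell_j\delta_j.$$

There are vectors $g_k$ and unit vectors $u_k$ in $\mathbb R^{m+1}$ such that, with $x_0=0$ and $x_{k+1}=x_k+\ell_ku_k$,

$$\|g_k\|=\varepsilon_k,\quad\langle g_k,u_k\rangle=-\delta_k,\quad\langle g_{k+1},u_k\rangle=0,\quad\langle u_{k+1},u_k\rangle=\delta_{k+1}/\delta_k,\tag{3.1}$$

$$\langle x_k,u_k\rangle\ge\delta_k\sum_{j<k}\ell_j/\delta_j.\tag{3.2}$$

If the algorithm has visited $x_0,\dots,x_k$ and received the gradients $g_0,\dots,g_k$ (and the values $\varphi_0,\dots,\varphi_k$, if it uses function values), then $d_k$ is a positive multiple of $u_k$.

*Proof.* We first construct a model run. Let $E_0,E_1,\dots$ be orthonormal, and put

$$G_k=\varepsilon_kE_k,\qquad U_k=-\delta_k\sum_{j\le k}G_j/\varepsilon_j^2,\qquad X_k=\sum_{j<k}\ell_jU_j.$$

Then $\|U_k\|=1$. Also $\langle U_j,G_k\rangle$ equals $-\delta_j$ for $k\le j$ and vanishes for $k>j$.

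Fix $p$. On the span of $E_0,\dots,E_p$ define a linear map $A$ by $\ell_kAU_k=G_{k+1}-G_k$ for $k<p$ and $\ell_pAU_p=-G_p$. The matrix $\langle U_j,AU_k\rangle$ is diagonal with entries $\delta_k/\ell_k$, so $A$ is symmetric and positive definite.

For $k\le p$, the quadratic $\langle G_0,X\rangle+\frac12\langle X,AX\rangle$ has gradient $G_k$ and value $\varphi_k$ at $X_k$. Its steps from $X_k$ to $X_{k+1}$ are exact, and the vectors $\varepsilon_k^2U_k/\delta_k$ obey the Fletcher–Reeves recurrence. Since $p$ is arbitrary, the algorithm, when supplied with these data, returns a positive multiple of $U_k$ for every $k$.

Now we construct a second run in $\mathbb R^{m+1}$. Suppose that before iteration $k$ the two runs have recorded the same numbers and their stored vectors have the same Gram matrix. This is true for $k=0$. Choose $g_k$ of norm $\varepsilon_k$ orthogonal to the $m$ stored vectors, and choose its sign so that $\langle g_k,x_k\rangle\le0$.

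In the model run the stored vectors lie in the span of $E_0,\dots,E_{k-1}$, so they are orthogonal to $G_k$. Hence a linear isometry takes them and $G_k$ to their counterparts in the second run. In both runs $\alpha_{k-1}=\ell_{k-1}/\|d_{k-1}\|$. The same numbers are therefore recorded and the same coefficients are used. The isometry thus also matches the new stored vectors, which continues the induction.

The isometry takes $U_{k-1}$ to $u_{k-1}$ and $U_k$ to $u_k=d_k/\|d_k\|$. This gives (3.1) and, for $k\ge1$,

$$u_k/\delta_k=u_{k-1}/\delta_{k-1}-g_k/\varepsilon_k^2.$$

By the choice of sign, $\langle x_k,u_k\rangle/\delta_k\ge(\langle x_{k-1},u_{k-1}\rangle+\ell_{k-1})/\delta_{k-1}$, and (3.2) follows. □

Let $1\le N\le\infty$, and suppose that for some $\kappa\in(0,1]$

$$\delta_k\sum_{j<k}\ell_j/\delta_j\ge\kappa\sum_{j<k}\ell_j\qquad(k<N).\tag{3.3}$$

Then $\langle x_k,u_k\rangle\ge\kappa\|x_k\|$, so each search ray moves away from the origin:

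$$\frac{d}{dt}\|x_k+tu_k\|\ge\frac{\kappa\|x_k\|+t}{\|x_k\|+t}\ge\kappa\qquad(t>0).\tag{3.4}$$

In particular the radii $r_k=\|x_k\|$ satisfy $r_{k+1}-r_k\ge\kappa\ell_k$. We can therefore define a function shell by shell. Put $\chi(s)=3s^2-2s^3$ on $[0,1]$, with $\chi=0$ for $s<0$ and $\chi=1$ for $s>1$, and let

$$\chi_k(x)=\chi\Big(\frac{\|x\|-r_k}{r_{k+1}-r_k}\Big).$$

LEMMA 2 Suppose that $r_{k+1}-r_k\ge w>0$ for $k<N$. Let the functions $\Phi_k$ have $K_0$-Lipschitz gradients, and let $|\Phi_{k+1}-\Phi_k|\le B$ and $\|\nabla\Phi_{k+1}-\nabla\Phi_k\|\le B$ everywhere. Define

$$f=(1-\chi_k)\Phi_k+\chi_k\Phi_{k+1}\quad\text{for } r_k\le\|x\|\le r_{k+1},\ k<N,\tag{3.5}$$

and, if $N$ is finite, $f=\Phi_N$ for $\|x\|\ge r_N$. Then $\nabla f$ is Lipschitz with constant $K_0+3B/w+6B/w^2$. Moreover $f$ and $\Phi_k$ have the same value and gradient at $x_k$.

*Proof.* The function $\chi_k$ has a locally Lipschitz gradient, of norm at most $3/(2w)$, which vanishes outside the open $k$th shell. Inside this shell, with $w_k=r_{k+1}-r_k$ and $s=(\|x\|-r_k)/w_k$, its Hessian has the eigenvalues $\chi''(s)/w_k^2$ and $\chi'(s)/(w_k\|x\|)$. Both have modulus at most $6/w^2$, because $|\chi''|\le6$, $0\le\chi'(s)\le6s$ and $\|x\|\ge sw_k$.

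We have $f=\Phi_0+\sum_k\chi_k(\Phi_{k+1}-\Phi_k)$, a locally finite sum. So $\nabla f$ is locally Lipschitz, and the claim about $x_k$ holds. The product rule applied to (3.5) bounds $\|\nabla^2f\|$ almost everywhere by the stated constant. □

It will be enough to construct normalized examples. Suppose that, for fixed $K$ and $D$, every algorithm under consideration has an example with Lipschitz constant $K$, gap at most $D$ and $\Gamma_N=1$. Given $L$ and $\Delta$, put

$$\varepsilon^2=\frac{L\Delta}{KD},\qquad a=\frac{\varepsilon K}{L}.\tag{3.6}$$

Running a given algorithm on $\varepsilon af(\cdot/a)$ and dividing its iterates by $a$ defines another algorithm of the same kind, acting on $f$. Take $f$ to be the example for this second algorithm. Then $\varepsilon af(\cdot/a)$ satisfies (1.2), and on it the original algorithm has $\Gamma_N=\varepsilon^2$.

## 4. The best algorithm with exact steps

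THEOREM 2 Let $N\ge1$ and $L,\Delta>0$.

(i) Under (1.2), the algorithm (1.3) with $\beta_k=1$ and exact steps satisfies

$$\Gamma_N\le\frac{2L\Delta}{1+H_N}.\tag{4.1}$$

(ii) Consider any conjugate gradient algorithm with storage $m$ which does not use function values. There are functions on $\mathbb R^{m+1}$ satisfying (1.2) for which, with exact steps, $\Gamma_N$ is arbitrarily close to $2L\Delta/(1+H_N)$. For $k<N$, the point $x_{k+1}$ is both the first stationary point and the unique global minimizer on its search ray.

*Proof.* Part (i) is the argument of Zoutendijk (1970) with the constants retained. Since $g_k\perp d_{k-1}$, (1.3) gives $\|d_k\|^{-2}=\|d_{k-1}\|^{-2}+\|g_k\|^{-2}$. Thus

$$\|d_k\|^{-2}=\sum_{j\le k}\|g_j\|^{-2},\tag{4.2}$$

and $\|d_k\|^2\ge\Gamma_N/(k+1)$. By (1.2) and (1.4), $f(x_k+\alpha d_k)$ has a negative derivative for $0\le\alpha<1/L$. An exact step therefore gains at least as much as the step $1/L$, which gains at least $\|d_k\|^2/(2L)$. Also $f(x_N)-\inf f\ge\|g_N\|^2/(2L)$. Adding these inequalities gives (4.1).

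For part (ii) fix $\tau\in(0,1/2]$ and put $\delta=(N+1)^{-1/2}$. Apply Lemma 1 with

$$\varepsilon_k=1,\qquad\ell_k=\Lambda(\delta/5)^k,$$

where $\Lambda$ is large and will depend only on $N$ and $\tau$. Then $\delta_k=(k+1)^{-1/2}\ge\delta$ for $k\le N$, and (3.3) holds with $\kappa=\delta$. We may take $w=\delta\ell_{N-1}$, which tends to infinity with $\Lambda$.

Let $R=\sqrt{2N+2}$, and define $\sigma$ by $\sigma(0)=0$ and $\sigma'(r)=\min\{r,(2R-r)_+\}$ for $r\ge0$. This function is non-decreasing, is at most $R^2$, and equals $r^2/2$ on $[0,R]$.

For $0\le k\le N$ let $T_k$ be the convex hull of $x_{k-1},x_k,x_{k+1}$, where indices outside $[0,N]$ are omitted. Define

$$c_k=-\sum_{j<k}\big(\tfrac12\delta_j^2+\tau\big),\qquad\Phi_k(x)=c_k-\tfrac12+\sigma\big(\operatorname{dist}(x+g_k,T_k)\big).$$

The gradient of $\Phi_k$ is the composition of two maps. The first sends $x$ to $x+g_k$ minus its projection on $T_k$, and is non-expansive. The second is the gradient of $\sigma(\|\cdot\|)$, which is 1-Lipschitz since $|\sigma''|\le1$ almost everywhere and $0\le\sigma'(r)\le r$.

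Lemma 2 therefore applies with $K_0=1$ and $B=R^2+1$. For large $\Lambda$, the resulting $f$ has a $(1+\tau)$-Lipschitz gradient. By (3.1) the projection of $x_k+g_k$ on $T_k$ is $x_k$. Hence $f(x_k)=c_k$ and $\nabla f(x_k)=g_k$. Every $\Phi_k$ is at least $c_N-\frac12$, so

$$f(x_0)-\inf f\le\tfrac12(1+H_N)+N\tau.\tag{4.3}$$

It remains to examine the $k$th search ray, for $k<N$.

*Before $x_{k+1}$.* Let $x=x_k+tu_k$ with $0\le t\le\ell_k$. Then $x\in T_{k+1}$, and $\langle g_{k+1},z-x\rangle\le0$ for $z\in T_{k+1}$. Thus $\Phi_{k+1}(x)=c_{k+1}$.

The projection of $x+g_k$ on $T_k$ is $x_k+(t-\delta_k)_+u_k$. Indeed, the residual $y=g_k+\min\{t,\delta_k\}u_k$ satisfies $\langle y,u_k\rangle=-(\delta_k-t)_+$ and, for $k\ge1$, $\langle y,u_{k-1}\rangle\ge0$. These are the optimality conditions for the projection. Since $\|y\|^2=1-\delta_k^2+(\delta_k-t)_+^2$, we obtain

$$f(x)=c_{k+1}+(1-\chi_k(x))\big(\tau+\tfrac12(\delta_k-t)_+^2\big).$$

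By (3.4) this has a negative derivative for $0\le t<\ell_k$. Hence $x_{k+1}$ is the first stationary point.

*Beyond $x_{k+1}$.* Let $x=x_{k+1}+tu_k$ with $t>0$. By (3.4), $f(x)$ is a convex combination of values $\Phi_j(x)$ with $j\ge k+1$. We estimate these with the vectors $y_s=g_{k+1}+su_k$, $0\le s\le\delta$, which satisfy

$$\|y_s\|^2=1+s^2,\qquad\langle y_s,u_k\rangle=s,\qquad\langle y_s,u_{k+1}\rangle\le s-\delta.$$

First take $s=\min\{t,\delta\}$. We have $\langle y_s,z-x_{k+1}\rangle\le0$ on $T_{k+1}$, so

$$\operatorname{dist}(x+g_{k+1},T_{k+1})\ge\frac{1+st}{\sqrt{1+s^2}}\ge\sqrt{1+s^2}.$$

Consequently

$$\Phi_{k+1}(x)\ge c_{k+1}+\tfrac12\min\{t,\delta\}^2.\tag{4.4}$$

If $k+1=N$, this already shows that $f(x)>c_{k+1}$.

Otherwise take $s=\delta/2$. Since $\sum_{i\ge k+2}\ell_i\le\delta\ell_{k+1}/4$ and $\|y_s\|\le2$, we have $\langle y_s,x_i-x_{k+1}\rangle\le0$ for $k+1\le i\le N$. On the other hand $\langle y_s,x-x_{k+1}\rangle=t\delta/2$. Hence

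$$\operatorname{dist}(x+g_j,T_j)\ge t\delta/4-1\qquad(k+2\le j\le N).$$

Put $t_*=4(R+1)/\delta$. For $t\ge t_*$ and $j\ge k+2$ it follows that $\Phi_j(x)\ge-N-\frac12+\frac12R^2>0>c_{k+1}$. Together with (4.4), this gives $f(x)>c_{k+1}$.

For $0<t\le t_*$ and $w\ge t_*$, the point $x$ lies in shell $k+1$, and $\chi_{k+1}(x)\le3t^2/w^2$. By (4.4),

$$f(x)-c_{k+1}\ge t^2\Big(\frac{\delta^2}{2t_*^2}-\frac{3B}{w^2}\Big),$$

which is positive for large $\Lambda$. So $x_{k+1}$ is the unique global minimizer on the ray.

By Lemma 1 and induction the algorithm visits $x_0,\dots,x_N$, and $\Gamma_N=1$. The scaling (3.6), with (4.3), gives an example satisfying (1.2) for which

$$\Gamma_N=\frac{2L\Delta}{(1+\tau)(1+H_N+2N\tau)}.$$

Since $\tau$ can be arbitrarily small, the proof is complete. □

As $H_N\le1+\ln N$, no algorithm covered by part (ii) can guarantee $\Gamma_N\le\varepsilon^2$ unless $N\ge\exp(2L\Delta/\varepsilon^2-2)$. For algorithms which store just $d_k$ and $g_k$, the choices in Lemma 1 can be made independently of the algorithm. One function of three variables then serves for all of them.

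REMARK The dimension $m+1$ cannot be lowered. Consider the algorithm which stores $d_k$ and $g_0,\dots,g_{m-2}$. It takes Fletcher–Reeves directions while each new gradient is orthogonal to the stored vectors, and otherwise changes permanently to steepest descent. This is a conjugate gradient algorithm. In $\mathbb R^m$ it stops or changes by iteration $m$, so $\Gamma_N\le2L\Delta/(N-m)$ for $N>m$.

## 5. The best algorithm under the strong rule

We call a step *parabolic* if the restriction of $f$ to $[x_k,x_{k+1}]$ is a strictly convex quadratic with its vertex at $x_{k+1}$, and $x_{k+1}$ is a strict local minimizer on the ray. It need not be a global minimizer. A parabolic step is exact, and

$$f(x_{k+1})-f(x_k)=\tfrac12\alpha_k\langle g_k,d_k\rangle,\qquad\langle g_{k+1},d_k\rangle=0.$$

For $\mu\le1/2$ it therefore satisfies the usual strong Wolfe conditions. For members of (1.3) it also satisfies the strong rule, by (1.4). Pytlak recommends $\mu<1/2$ so that such steps are accepted.

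LEMMA 3 In Lemma 1 let $\ell_k=1$ and $\varepsilon_k\le1$, and suppose that $\delta_j\le32\delta_k$ whenever $\lfloor k/2\rfloor\le j<k$. Let $1\le N\le\infty$. There is a function on $\mathbb R^{m+1}$ with a $K$-Lipschitz gradient and with

$$f(x_0)-\inf f\le C+\tfrac12\sum_{k<N}\delta_k,$$

on which the algorithm takes $N$ parabolic steps and meets the gradients $g_k$ of Lemma 1. The constants $K$ and $C$ are absolute, and the algorithm may use function values.

*Proof.* At least $k/2$ indices satisfy $\lfloor k/2\rfloor\le j<k$, so (3.3) holds with $\kappa=1/64$.

Put $Q_0(z)=\delta_0\|z\|^2$. For $k\ge1$ put $\gamma_k=\delta_k/\delta_{k-1}$ and

$$Q_k(z)=\frac{\delta_{k-1}}{1+\gamma_k}\big(\gamma_k\|z\|^2+\langle z,u_{k-1}\rangle^2\big).$$

Then $0\le Q_k(z)\le\|z\|^2$. By (3.1), $Q_k(u_k)=Q_{k+1}(u_k)=\delta_k$.

Fix a smooth function $\zeta$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and define

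$$\Phi_k(x_k+z)=\varphi_k+\zeta(\|z\|)\big(\langle g_k,z\rangle+\tfrac12Q_k(z)\big).$$

The function $\Phi_k-\varphi_k$, its gradient and the operator norm of its Hessian are bounded by an absolute constant $C$. Also $|\varphi_{k+1}-\varphi_k|\le1/2$. Lemma 2, with $w=1/64$, gives a function $f$ with an absolute Lipschitz constant and with value $\varphi_k$ and gradient $g_k$ at $x_k$. The bound on the gap follows from $\Phi_k\ge\varphi_k-C$.

At $x_k+tu_k$, $0\le t\le1$, both $\Phi_k$ and $\Phi_{k+1}$ equal $\varphi_{k+1}+\frac12\delta_k(1-t)^2$. Hence so does $f$.

At $x_{k+1}+tu_k$, with $t>0$ small, $\Phi_{k+1}$ equals $\varphi_{k+1}+\frac12\delta_kt^2$. The correction $\chi_{k+1}(\Phi_{k+2}-\Phi_{k+1})$, if present, is $O(t^3)$, because the first factor is $O(t^2)$ and the second vanishes at $t=0$. The step is therefore parabolic. By Lemma 1 the algorithm follows these steps. □

The matching upper bound comes from the following member of (1.3):

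$$\beta_k=\frac{\rho_k}{\|d_{k-1}\|},\qquad
\rho_k=\begin{cases}\big(\sum_{j<k}\|g_j\|^{-2}\big)^{-1/2}&\text{if }\langle g_k,g_{k-1}\rangle\le\frac12\|g_k\|^2,\\[2pt] \|g_k\|&\text{otherwise.}\end{cases}\tag{5.1}$$

The test is a one-sided form of that of Powell (1977). On a strictly convex quadratic with exact steps, induction and (4.2) show that the test is always passed and that $\beta_k=1$. Thus (5.1) defines a conjugate gradient algorithm with storage two.

THEOREM 3 Let $N\ge3$ and $L,\Delta>0$.

(i) Under (1.2) and the strong rule, the algorithm (1.3), (5.1) satisfies

$$\Gamma_N\le\frac{20}{\mu(1-\eta)}\,\frac{L\Delta}{\sqrt N}.$$

(ii) There is an absolute constant $c>0$ with the following property. For every conjugate gradient algorithm with storage $m$, which may use function values, there is a function on $\mathbb R^{m+1}$ satisfying (1.2) and a run of $N$ parabolic steps with $\Gamma_N\ge cL\Delta/\sqrt N$.

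*Proof.* For (i) put $\varepsilon=\Gamma_N^{1/2}$, which we may assume to be positive. From (1.2), (1.4) and (1.7) we get $\alpha_k\ge(1-\eta)/L$. Call step $k$ *good* if $\|d_k\|\ge\varepsilon/2$. By (1.5), a good step gains at least $\mu(1-\eta)\varepsilon^2/(4L)$.

Suppose that step $k-1$ is not good. Then (1.7) gives $\langle g_k,d_{k-1}\rangle\le\frac12\|g_k\|\,\|d_{k-1}\|$. For $\lambda\in[0,1]$ put $p=\lambda\|g_k\|$ and $r=(1-\lambda)\rho_k$. We have

$$\|\lambda g_k-(1-\lambda)\beta_kd_{k-1}\|^2\ge p^2+r^2-pr\ge\tfrac14(p+r)^2,$$

and hence

$$\|d_k\|\ge\tfrac12\min\{\|g_k\|,\rho_k\}\ge\frac{\varepsilon}{2\sqrt k}.\tag{5.2}$$

Now suppose that none of the steps $k-1$, $k$, $k+1$ is good, where $1\le k\le N-2$. The test in (5.1) must be passed at iteration $k+1$, since otherwise (5.2) would make step $k+1$ good. Therefore $\|g_{k+1}-g_k\|\ge\varepsilon/2$, and so $\alpha_k\|d_k\|\ge\varepsilon/(2L)$. By (1.5) and (5.2), step $k$ gains at least $\mu\varepsilon^2/(4L\sqrt k)$.

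In every case three consecutive steps gain at least $\mu(1-\eta)\varepsilon^2/(4L\sqrt N)$. There are $\lfloor N/3\rfloor\ge N/5$ disjoint triples, which proves (i).

For (ii) apply Lemma 3 with $\varepsilon_k=1$. Then $\delta_k=(k+1)^{-1/2}$, so its hypothesis holds. The gap is at most $C+\sqrt N$ and $\Gamma_N=1$. The scaling (3.6) gives the result with $c=1/(K(C+1))$. □

The same construction shows that accurate steps cannot replace bounded steps in Pytlak's Theorem 3, whichever conjugate gradient formula is used.

THEOREM 4 For every conjugate gradient algorithm with storage $m$, which may use function values, there is a function on $\mathbb R^{m+1}$, bounded below and with a Lipschitz gradient, and an infinite run of parabolic steps such that $\|g_k\|=1$ whenever $k+1$ is not a power of two. The iterates of this run are unbounded.

*Proof.* Let $\varepsilon_k=(k+1)^{-2}$ if $k+1$ is a power of two, and let $\varepsilon_k=1$ otherwise. Then $(k+1)^4/16\le\delta_k^{-2}\le4(k+1)^4$, that is,

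$$\tfrac12(k+1)^{-2}\le\delta_k\le4(k+1)^{-2}.$$

Thus the hypothesis of Lemma 3 holds and $\sum_k\delta_k<\infty$. We apply the lemma with $N=\infty$. By (3.4), $\|x_k\|\to\infty$. □

We close with three remarks on the hypotheses.

REMARK The loss in Theorem 3 is caused by the conjugate gradient property. If we always take $\rho_k=\|g_k\|$, this property is lost. But then (5.2) shows that one of any two consecutive steps is good, so $\Gamma_N=O(L\Delta/N)$ under the strong rule.

REMARK Function values must be excluded in Theorem 2(ii). Add to the test in (5.1) the requirement that the previous step satisfied (1.5) with $\mu=1/2$. This still defines a conjugate gradient algorithm. With exact steps, (5.2) always holds and a good step gains at least $\varepsilon^2/(8L)$. The proof of Theorem 3(i) then gives $\Gamma_N\le40L\Delta/\sqrt N$ for $N\ge3$.

REMARK In Theorems 2(ii) and 3(ii), the restrictions on storage and on the form of the algorithm serve only to keep the dimension fixed. The model vectors $X_k,G_k,U_k$ of Lemma 1 themselves satisfy (3.1) and (3.2). Hence both lower bounds hold in $\mathbb R^{N+1}$ for every deterministic rule which reproduces the conjugate gradient directions on strictly convex quadratics in that space. Such a rule may use all past iterates and gradients and, in Theorem 3(ii), the function values at the iterates. This covers algorithms which restart after every $n$ steps.
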